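\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\begin{document}

\title{Testing for a common variate in the saturated multivariate Poisson model: a transition at mean $\log 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $n$ observations of $m$ dependent Poisson variables, where every subset of the variables may share a Poisson variate. The hypothesis is that no variate is common to all of them. The other $2^m-2$ rates are nuisance parameters, restricted only by a known bound $\mu$ on the marginal means.

Put $\theta=\min\{1,1/(e^\mu-1)\}$. If $m/\log n\to\infty$ and $m=n^{o(1)}$, the minimax rate for testing and for estimating the common variate is $n^{-\theta/2+o(1)}$. For all groups of variables simultaneously, the estimation rate is $(m/n)^{\theta/2}n^{o(1)}$ whenever $m/\log n\to\infty$ and $m\le n$. The asymptotic variance that governs the likelihood ratio test is at most one in every dimension if $\mu\le\log2$, while its worst case is exponential in $m$ if $\mu>\log 2$.

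The upper bounds rest on an exact representation which reduces arbitrarily dependent Poisson noise to binomial thinning of a single integer.
\end{abstract}

\section{Introduction}

A multivariate Poisson vector is formed by adding independent Poisson variates, some of which are shared. In its general form (Teicher, 1954), there is one variate $U_A\sim{\rm Po}(\lambda_A)$ for each nonempty subset $A$ of $[m]=\{1,\dots,m\}$, and
\begin{equation}
Y_j=\sum_{A\ni j}U_A,\qquad j=1,\dots,m.\label{model}
\end{equation}
We call $U_A$ a shock and $\lambda_A\ge0$ its rate. The common variate is $U_{[m]}$, and its rate is written $\lambda_*$.

Larsson (2021) studies the likelihood ratio (LR) test of $H_0$: $\lambda_*=0$ in the submodel of Karlis (2003), where all other shocks concern single variables. The purpose is to find groups of variables with a common factor (Larsson, 2020). In that submodel, however, all dependence is attributed to the common variate. To conclude that the $m$ variables really share a factor, one has to allow for shocks shared by only some of them. This leads to the saturated model (\ref{model}), with $2^m-2$ nuisance parameters. The same issue arises for synchronous firing of neurons, see Ehm, Staude and Rotter (2007).

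Fix $\mu>0$, and let $\Theta_m$ be the set of rate vectors $\lambda$ for which $\mu_j=E(Y_j)\le\mu$ for all $j$. Write $Y_T=0$ when $Y_j=0$ for all $j\in T$. Since $-\log P(Y_T=0)$ is the total rate of the shocks that meet $T$,
\begin{equation}
\lambda_*=\sum_{T\subseteq[m]}(-1)^{|T|}\log P(Y_T=0).\label{incl}
\end{equation}
Inserting relative frequencies, truncated below at $e^{-\mu m}$, gives an estimator with mean absolute error at most $2^me^{\mu m}n^{-1/2}$. This bound is useless when $m$ is much larger than $\log n$, and we ask what is possible there.

Let $R_0$ be the infimum of the $\varepsilon$ for which some test of $\lambda_*=0$ against $\lambda_*\ge\varepsilon$ has maximal error probabilities over $\Theta_m$ summing to at most $1/4$. For a nonempty group $B\subseteq[m]$, let $\kappa_B=\sum_{A\supseteq B}\lambda_A$. This is the rate of the common variate in the marginal model for $B$. Define
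$$R_1=\inf_{\hat\lambda_*}\sup_{\Theta_m}E|\hat\lambda_*-\lambda_*|,\qquad
R_2=\inf_{\hat\kappa}\sup_{\Theta_m}E\max_B|\hat\kappa_B-\kappa_B|,$$
and
$$\theta=\min\left\{1,\frac1{e^\mu-1}\right\}.$$
Throughout, $n\ge8$ and $m\ge2$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or $\lambda$.

\begin{theorem}\label{rates}
{\rm(a)} For $i=0,1$, we have $cn^{-1/2}\le R_i\le e^{Cm}n^{-1/2}$.

\noindent{\rm(b)} If $m\le n$, then for $i=0,1,2$,
$$R_i\le C\left\{\frac{m(\log n)^6}{n}\right\}^{\theta/2}.$$
{\rm(c)} For each $\theta'>\theta$ there are $c$ and $C$ such that, if $C\log n\le m\le n$,
$$\min(R_0,R_1)\ge cn^{-\theta'/2},\qquad R_2\ge c(m/n)^{\theta'/2}.$$
\end{theorem}

Thus $R_0$ and $R_1$ equal $n^{-1/2+o(1)}$ when $m=o(\log n)$, and $n^{-\theta/2+o(1)}$ when $m/\log n\to\infty$ and $m=n^{o(1)}$. Moreover, $R_2=(m/n)^{\theta/2}n^{o(1)}$ when $m/\log n\to\infty$ and $m\le n$. For $\mu=1$ and $\mu=2$, the exponent $\theta/2$ is about $0.29$ and $0.08$.

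The same transition appears in the classical theory with fixed $m$. Take a point of $\Theta_m$ with $\lambda_*=0$ and all nuisance rates positive. Let $\sigma^2$ be the diagonal element of the inverse Fisher information that corresponds to $\lambda_*$. In the usual boundary asymptotics (cf.\ Self and Liang, 1987), the local power of the LR test against $\lambda_*=h/\sqrt n$ depends only on $h/\sigma$.

\begin{theorem}\label{LR}
If $\mu\le\log2$, then $\sigma^2\le e^\mu-1$ at every such point, in every dimension. If $\mu>\log2$, the supremum of $\sigma^2$ over such points lies between $e^{cm}$ and $e^{Cm}$ for all large $m$.
\end{theorem}

A shock that omits a few variables can pass for the common variate, if other shocks fill in the zeros. Hence the closest earlier work is on lossy population recovery, where the entries of a random binary vector are erased \emph{independently} with a \emph{known} probability $p$. Moitra and Saks (2013) obtained a polynomial rate for that problem. Polyanskiy, Suresh and Wu (2017) found the optimal exponent, with a transition at $p=1/2$; see also De, O'Donnell and Servedio (2020). The three lines argument in section 3 and the exponential function in section 4 come from these two papers. In our problem the erasures are dependent, their law is unknown and has exponentially many parameters, and counts are observed instead of bits. The new ingredient is theorem \ref{rep}, which shows that no dependence of Poisson type is worse than independent erasure with $p=1-e^{-\mu}$.

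We derive this representation in section 2. Sections 3 and 4 prove the upper and lower bounds of theorem \ref{rates}, and section 5 treats the LR test. Section 6 gives a simple estimator for rare counts, and section 7 lists what remains open.

\section{The probability of no zeros}

Let shock $A$ arrive in continuous time as a Poisson process of rate $\lambda_A$, so that $U_A$ counts its arrivals in $[0,1]$. Let $q_t(B)$ be the probability that every $j\in B$ has been hit by time $t$. This is the lifetime distribution of a parallel system in the model of Marshall and Olkin (1967). Put $Z(y)=\{j:y_j=0\}$, $Z=Z(Y)$ and $p=1-e^{-\mu}$.

\begin{theorem}\label{rep}
For $\lambda\in\Theta_m$ and $B\subseteq[m]$, there is a random variable $K(B)$ with values in $\{0,1,\dots,\infty\}$, which is zero if and only if $B$ is empty, such that for all $t\ge0$,
\begin{equation}
q_t(B)=G_B(1-e^{-\mu t}),\qquad G_B(w)=\sum_{k<\infty}P\{K(B)=k\}w^k.\label{G}
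\end{equation}
Moreover, for complex $z$ with $|z|\le1$,
\begin{equation}
E\{G_{B\cap Z}(z)\}=G_B\{p+(1-p)z\}.\label{thin}
\end{equation}
\end{theorem}

In words, the lifetime is distributed as the maximum of a random number of independent exponentials, and one observation's worth of shocks thins this number binomially.

\begin{proof}
We first explore the process one variable at a time, much as in the simulation algorithm of Dombry, Engelke and Oesting (2016). In round $i$, let $j_i$ be the smallest element of $B$ outside $A_1\cup\dots\cup A_{i-1}$. Let $A_i$ be the first shock to hit $j_i$, and $\tau_i$ its arrival time. Stop when $B$ is covered. The time at which all of $B$ has been hit is $\max_i\tau_i$. It is infinite if some $\mu_{j_i}=0$.

Before round $i$, put $s_A=\max\{\tau_l:l<i,\ j_l\in A\}$, an empty maximum being zero. By lack of memory, given the earlier rounds, the first arrival times of the shocks other than $A_1,\dots,A_{i-1}$ are independent and distributed as $s_A+{\rm Exp}(\lambda_A)$. None of $A_1,\dots,A_{i-1}$ contains $j_i$. Hence $(\tau_i,A_i)$ is distributed as the first point among independent Poisson processes, one for each $A\ni j_i$, of rate $\lambda_A$ on $(s_A,\infty)$.

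Next, we generate these rounds from independent ${\rm Exp}(\mu)$ variables $E_1,E_2,\dots$ and from marks $M_{kj}$. The mark $M_{kj}$ equals $A$ with probability $\lambda_A/\mu$ for $A\ni j$, and is empty otherwise. The vectors $(M_{k1},\dots,M_{km})$ are independent of each other and of the exponentials. The dependence within each vector is arbitrary.

In round $i$, read the unused $E_k$ one at a time. Accept $E_k$ if
\begin{enumerate}
\item it exceeds all values read earlier in this round,
\item its mark $A=M_{kj_i}$ is nonempty, and
\item it exceeds $\tau_l$ for every $l<i$ with $j_l\in A$.
\end{enumerate}
At the first acceptance, put $(\tau_i,A_i)=(E_k,A)$ and end the round. The successive record values of independent ${\rm Exp}(\mu)$ variables form a Poisson process of rate $\mu$, again by lack of memory. Marking and thinning this process shows that $(\tau_i,A_i)$ has the required conditional law.

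Let $K(B)$ be the total number of exponentials read. It is infinite precisely when a round never ends. Each round ends at its own maximum, so $\max_i\tau_i=\max(E_1,\dots,E_k)$ on $\{K(B)=k\}$. This event depends only on the marks and on the relative order of $E_1,\dots,E_k$. Both are independent of $\max(E_1,\dots,E_k)$, and (\ref{G}) follows.

Finally, independent increments give $E\{q_s(B\cap Z)\}=q_{1+s}(B)$. This is (\ref{thin}) for $z=1-e^{-\mu s}\in[0,1)$. Both sides of (\ref{thin}) are analytic in the open unit disc and continuous on its closure, so they agree throughout.
\end{proof}

\section{Upper bounds}

Rejecting when an estimator exceeds $\varepsilon/2$ shows, by Markov's inequality, that $R_0\le16R_1\le16R_2$. The upper bound in theorem \ref{rates}(a) follows from (\ref{incl}), so it remains to bound $R_2$. We begin by comparing two models. Below, $I\{\cdot\}$ is an indicator and $\boldsymbol 1_A$ is the indicator vector of $A$.

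\begin{lemma}\label{comp}
Let $\lambda,\lambda'\in\Theta_m$ and $j\in B$. Let $G$ denote the functions of theorem \ref{rep} for the model $\lambda$ with the shocks containing $j$ removed. Let $1/2\le\rho\le1$ and $0<\eta\le1$. Suppose that
\begin{equation}
\left|(E_\lambda-E_{\lambda'})\big[I\{Y_j=i\}\,G_{B'\cap Z}(z)\big]\right|\le\eta\label{disc}
\end{equation}
for $i=0,1$, all $B'\subseteq[m]$ and all $|z|\le\rho$. Then $|\kappa_B-\kappa'_B|\le C\eta^{\theta-C(1-\rho)}$.
\end{lemma}

\begin{proof}
Put $M=e^\mu(1+\mu)$ and
$$h(w)=\sum_{A\ni j}(\lambda_A-\lambda'_A)G_{B\setminus A}(w).$$
Then $h(0)=\kappa_B-\kappa'_B$, and $|h|\le2\mu\le M$ on the unit disc.

The event $Y_j=1$ means that exactly one shock containing $j$ has arrived. Hence, for bounded $\phi$,
$$E_\lambda[I\{Y_j=1\}\phi(Y)]=\sum_{A\ni j}\lambda_AE_\lambda[I\{Y_j=0\}\phi(Y+\boldsymbol 1_A)],$$
and likewise for $\lambda'$. Take $\phi(y)=G_{B\cap Z(y)}(z)$. Conditioning on $Y_j=0$ removes the shocks containing $j$, so (\ref{thin}) applies under $\lambda$. Subtracting the two identities gives
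\begin{align*}
e^{-\mu_j}h\{p+(1-p)z\}&=(E_\lambda-E_{\lambda'})\big[I\{Y_j=1\}G_{B\cap Z}(z)\big]\\
&\quad-\sum_{A\ni j}\lambda'_A(E_\lambda-E_{\lambda'})\big[I\{Y_j=0\}G_{(B\setminus A)\cap Z}(z)\big].
\end{align*}
Thus $|h|\le M\eta$ on the disc with diameter $[x_-,x_+]$, where $x_\pm=p\pm(1-p)\rho$.

If $x_-\le0$, this disc contains zero and we are done. Otherwise, put $\xi=(1+x_+)/(x_+-w)$. The disc with diameter $[-1,x_+]$ becomes ${\rm Re}\,\xi\ge1$. The smaller disc becomes ${\rm Re}\,\xi\ge(1+x_+)/(x_+-x_-)$, and $w=0$ becomes $\xi=1+1/x_+$. Hadamard's three lines theorem yields $|h(0)|\le M\eta^{\theta_\rho}$, where
$$\theta_\rho=\frac{x_+-x_-}{x_+(1+x_-)}\ge\frac{2(1-p)\rho}{2p+1-\rho}\ge\frac{1-p}{p}-C(1-\rho).$$
Since $(1-p)/p=1/(e^\mu-1)\ge\theta$, the lemma follows.
\end{proof}

Taking $\rho=1$ gives a bound in terms of the total variation distance that is free of the dimension:
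\begin{equation}
\max_B|\kappa_B-\kappa'_B|\le C\,d_{TV}(P_\lambda,P_{\lambda'})^\theta.\label{modulus}
\end{equation}
To obtain an estimator, we must control (\ref{disc}) without knowing $G$. We do so by showing that $G$ is nearly an average over a class of small cardinality.

\begin{proof}[Proof of theorem \ref{rates}(b)]
Put $\rho=1-1/\log n$ and $\ell=\lceil(\log n)^2\rceil$. By a scheme $\omega$ we mean a relative order of $E_1,\dots,E_\ell$ together with values of the marks $M_{kj}$ for $k\le\ell$. For $k\le\ell$, the scheme determines whether $K(B)=k$, and we then write $K(B;\omega)=k$. Call a scheme sparse if, for each $k$, every variable belongs to at most $20\log n$ of the distinct sets among $M_{k1},\dots,M_{km}$.

To describe such a vector of marks, number its distinct sets. Then give, for each $j$, the number of $M_{kj}$ and the numbers of the sets containing $j$. There are at most $(m+1)^{m(1+20\log n)}$ descriptions. Let $\cal H$ be the class of events
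$$\{y:\ y_j=i,\ K(B'\cap Z(y);\omega)=k\}$$
with $j\in[m]$, $i\in\{0,1\}$, $B'\subseteq[m]$, $0\le k\le\ell$ and $\omega$ sparse. This class does not depend on $\lambda$, and since $m\le n$,
$$\log|{\cal H}|\le Cm(\log n)^4.$$

For any model in $\Theta_m$, the marks can be coupled so that the scheme is sparse with probability at least $1-1/n$. Indeed, for each $k$ run an independent copy of the shock process, and give each $j$ additional dummy arrivals at rate $\mu-\mu_j$. Let $M_{kj}$ be the first arrival that concerns $j$, a dummy giving the empty mark. This has the required marginal law. Up to time $4\mu^{-1}\log n$, the number of arrivals that concern $j$ is ${\rm Po}(4\log n)$. It lies in $[1,20\log n]$ except with probability $2n^{-4}$. If this holds for all $j$ and $k$, the scheme is sparse, and $2\ell mn^{-4}\le1/n$.

Let $P_n$ be the empirical law. In the manner of Yatracos (1985), let $\hat\lambda$ minimize $\max_{H\in\cal H}|P_{\lambda'}(H)-P_n(H)|$ over $\lambda'$ in the compact set $\Theta_m$. Put $d=\max_{H\in\cal H}|P_{\hat\lambda}(H)-P_\lambda(H)|$. By Hoeffding's maximal inequality,
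$$E(d)\le2E\max_{H\in\cal H}|P_n(H)-P_\lambda(H)|\le C(\log n)^2(m/n)^{1/2}.$$

Now take $\lambda'=\hat\lambda$ in (\ref{disc}), truncate the series for $G$ at degree $\ell$, and average over schemes. The left side of (\ref{disc}) is at most
$$\frac d{1-\rho}+2\rho^\ell+\frac2n\le d\log n+\frac4n=:\eta.$$
Since $\eta\ge1/n$, we have $\eta^{-C(1-\rho)}\le e^C$. Lemma \ref{comp} therefore gives $\max_B|\hat\kappa_B-\kappa_B|\le C\eta^\theta$, and this is trivial if $\eta>1$. Jensen's inequality completes the proof.
\end{proof}

\section{Lower bounds}

Consider a segment of rate vectors indexed by $t\in[0,1]$, with Fisher information $I(t)$ per observation. Differentiation gives $\|\sqrt{P_1}-\sqrt{P_0}\|_2\le\frac12\sup_tI(t)^{1/2}$. The square of this distance is subadditive over independent observations, and the distance dominates total variation. Hence
\begin{equation}
\sup_tI(t)\le1/n\quad\Longrightarrow\quad d_{TV}(P_0^n,P_1^n)\le1/2.\label{lecam}
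\end{equation}
If, in addition, $\lambda_*$ runs from $0$ to $\varepsilon$, then $R_0\ge\varepsilon$ and $R_1\ge\varepsilon/4$. A lower bound in one dimension holds in all higher dimensions, since we may duplicate a variable.

For the lower bound in theorem \ref{rates}(a), take $m=2$ and singleton rates $\mu/2$. The score for $\lambda_*$ is $E(4U_{\{1\}}U_{\{2\}}/\mu^2-1\mid Y)$, whose variance is bounded. So (\ref{lecam}) applies with $\varepsilon=cn^{-1/2}$.

For part (c), we use models of the following form. Let $X$ have law $\Pi$, let $\nu$ be a measure on sets with total mass $\Lambda\le\mu$, and put
$$Y=X+\boldsymbol 1_{A_1}+\dots+\boldsymbol 1_{A_N},$$
where $X$, $N\sim{\rm Po}(\Lambda)$ and the $A_i\sim\nu/\Lambda$ are independent. Empty sets $A_i$ are allowed. We identify sets with their indicator vectors, and $*$ denotes convolution.

Move $\nu$ in the direction of a signed measure $f$ with total mass $\bar f$. The derivative of the law $P$ of $Y$ is $f*P-\bar fP$. Suppose that $f*\Pi$ has density $\psi$ with respect to $\nu*\Pi$. Conditioning on $N$ shows that the score is $E\{N\psi(X+\boldsymbol 1_{A_1})-\bar f\mid Y\}$. Since $E(N^2)=\Lambda(1+\Lambda)$, Jensen's inequality gives
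\begin{equation}
I\le2(1+\mu)\chi+2\bar f^{\,2},\qquad
\chi=\sum_y\frac{\{(f*\Pi)(y)\}^2}{(\nu*\Pi)(y)}.\label{info}
\end{equation}

\begin{lemma}\label{hard}
Let $1<r<e^\mu-1$. There are $c_0,\beta>0$ and $m_0$ such that the following holds for $m\ge m_0$, with $a=c_0m$. There is a segment $\nu_t=\nu_0+tf$, $0\le t\le1$, of such models in $\Theta_m$, with all nuisance rates positive and $\lambda_*=t\beta e^{-a}$, on which the bound for $I$ in (\ref{info}) is at most $e^{-2ra}$.
\end{lemma}

\begin{proof}
\emph{A polynomial.} Choose $\mu_0<\mu$ and $r_1$ with $r<r_1<e^{\mu_0}-1$, and put $p_0=1-e^{-\mu_0}$. The set
$$\Omega=\left\{w:{\rm Re}\,\frac{1+w}{1-w}>r_1\right\}$$
is the open disc whose diameter runs from $(r_1-1)/(r_1+1)<2p_0-1$ to $1$. Hence there are $\alpha\in(0,1)$ and $\delta>0$ such that $\alpha\Delta\subset\Omega$, where
$$\Delta=\{w:|w-p_0|\le1-p_0+2\delta\}.$$
In particular, $\alpha(1+2\delta)<1$. Expand
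$$\exp\left(-a\,\frac{1+\alpha w}{1-\alpha w}\right)=\sum_{b\ge0}g_bw^b.$$
This function is bounded by one for $|w|<1/\alpha$, and by $e^{-r_1a}$ on $\Delta$. The $g_b$ are real, $g_0=e^{-a}$, and $|g_b|\le\alpha^b$. For a suitable constant $C_1$ and all $a\ge1$, its Taylor polynomial $g$ of degree $\ell=\lceil C_1a\rceil$ therefore satisfies
\begin{equation}
|g|\le\gamma:=2e^{-r_1a}\quad\text{on }\Delta.\label{small}
\end{equation}
The constants $C$ below do not depend on $c_0$. By the choice of $c_0$ and $m_0$, we can make $\ell/m$ as small as needed.

\emph{The models.} Let the coordinates of $X$ be independent ${\rm Po}(\mu_0)$. We describe the other shocks by the variables they omit. Under $Q_b$, a uniformly chosen set of $b$ variables is omitted. Under $V_0$, only variable $1$ is omitted. For $1\le k\le\ell$, omit the variables independently with probability $u_k=k/\{m(1-p_0)\}$, and let $V_k$ be this law with its mass on $[m]$ deleted. Put
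$$\nu_0=\frac\beta{\ell+1}\sum_{k=0}^\ell V_k+\beta\sum_{b=1}^\ell|g_b|Q_b,\qquad f=\beta\sum_{b=0}^\ell g_bQ_b,$$
where $\beta\{1+2/(1-\alpha)\}=\mu-\mu_0$. Then $\nu_t\ge\beta V_k/(\ell+1)$ for every $k$, all means are at most $\mu$, and $\lambda_*=t\beta e^{-a}$. Because of $V_1$, all nuisance rates are positive. Also, $|\bar f|=\beta|g(1)|\le\beta\gamma$.

\emph{The information.} We split $\chi$ according to the number $k$ of zeros in $y$. Only $k\le\ell$ contributes. Under the law $\Pi_k$, let a uniformly chosen set of $k$ coordinates be zero, and let the others be independent copies of $1+{\rm Po}(\mu_0)$. For the nonzero coordinates put $L_j=\mu_0/y_j$. This is the ratio of the ${\rm Po}(\mu_0)$ probabilities of $y_j$ and $y_j-1$, and its mean is $p_0$. Let $\bar e_s(L)$ be the average of the products of $s$ distinct $L_j$.

The omitted set must contain all zeros of $y$. Summing over its remaining elements gives, for $y$ with $k$ zeros,
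$$f*\Pi=\beta\,\Pi_k\,\phi_k,\qquad
\phi_k=\sum_{b=k}^\ell g_b\binom bk(1-p_0)^k\,\bar e_{b-k}(L).$$
For such $y$ and $k\ge1$,
$$V_k*\Pi=\pi_k\,\Pi_k\prod_{j:y_j>0}W_j,\qquad W_j=\frac{1-u_k+u_kL_j}{1-u_k+u_kp_0}.$$
Here $\pi_k$ is the probability that a ${\rm Bin}(m,k/m)$ variable equals its mode $k$, so $\pi_k\ge1/(m+1)$.

We have $E(W_j)=1$ and $|W_j-1|\le Cu_k\le1/2$. Hence
$$E(1/W_j)=1+E\{(W_j-1)^2/W_j\}\le1+Cu_k^2.$$
Let $\tilde E$ refer to the law obtained by reweighting each nonzero coordinate in proportion to $1/W_j$. Given the zero set, these coordinates are still independent, and
\begin{equation}
E_{\Pi_k}\Big(\phi_k^2\Big/\prod_jW_j\Big)\le e^{C\ell^2/m}\,\tilde E(\phi_k^2).\label{tilt}
\end{equation}

The new mean $\tilde p=\tilde E(L_j)$ satisfies $|\tilde p-p_0|\le Cu_k\le\delta$. The identity $\bar e_s(L)=\sum_i\binom si\tilde p^{\,s-i}\bar e_i(L-\tilde p)$ yields
$$\phi_k=\sum_{i=0}^{\ell-k}c_{ki}\,\bar e_i(L-\tilde p),$$
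where $c_{ki}$ is the coefficient of $z^kv^i$ in $g\{\tilde p+(1-p_0)z+v\}$. By (\ref{small}) and Cauchy's estimate on $|z|=1$, $|v|=\delta$, we have $|c_{ki}|\le\gamma\delta^{-i}$. The terms of the sum are orthogonal under $\tilde E$, and
$$\tilde E\{\bar e_i(L-\tilde p)^2\}\le\mu_0^{2i}\binom{m-k}i^{-1}\le(2\mu_0^2\ell/m)^i.$$
For small $\ell/m$, it follows that $\tilde E(\phi_k^2)\le2\gamma^2$.

For $k=0$, the same calculation without reweighting gives $E_{\Pi_0}(\phi_0^2)\le2\gamma^2$. On vectors without zeros, $V_0*\Pi=\Pi_0L_1$. Given the other coordinates, $\phi_0$ is affine in $L_1$. On the two-dimensional space of affine functions $\phi$ of $L_1$, the form $E(\phi^2/L_1)$ is finite and the form $E(\phi^2)$ is positive definite. Hence $E_{\Pi_0}(\phi_0^2/L_1)\le C\gamma^2$.

Summing over $k$ and using (\ref{tilt}), we get
$$\chi\le Cm^3\gamma^2e^{C\ell^2/m}\le Cm^3e^{-2r_1a+Cc_0a}.$$
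Choose $c_0$ with $Cc_0\le r_1-r$, and then take $m_0$ large.
\end{proof}

\begin{proof}[Proof of theorem \ref{rates}(c)]
First let $\mu>\log2$. We may assume that $\theta'<1$, and we put $r=1/\theta'$. Apply lemma \ref{hard} in the smallest dimension $m_1\ge m_0$ for which $e^{-2ra}\le1/n$. Then $m_1\le C\log n$ and $\beta e^{-a}\ge cn^{-\theta'/2}$. The bounds for $R_0$ and $R_1$ follow from (\ref{lecam}).

For $R_2$, put $J=\lfloor m/2\rfloor$ and take instead the smallest $m_1\ge m_0$ with $e^{-2ra}\le J/n$. Then $m_1\le m/2$ and $\varepsilon=\beta e^{-a}\ge c(m/n)^{\theta'/2}$. To these $m_1$ variables add $J$ label variables, on which $X$ is zero. Let $\nu_t^{(i)}$ be $\nu_t$ with each shock extended by all labels except the $i$th. For $\boldsymbol t\in[0,1]^J$, use the measure $J^{-1}\sum_i\nu_{t_i}^{(i)}$. All means are at most $\mu$. The labels of a single shock identify $i$, so (\ref{info}) bounds the information for $t_i$ by $e^{-2ra}/J\le1/n$.

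Let $\boldsymbol t$ be uniform on $\{0,1\}^J$. By (\ref{lecam}), any estimator gets each $t_i$ wrong with probability at least $1/4$. If $B$ consists of the first $m_1$ variables and all labels outside a set $S$, then $\kappa_B=\varepsilon J^{-1}\sum_{i\in S}t_i$. So two vertices that differ in $s$ places have $\max_B|\kappa_B-\kappa'_B|\ge\varepsilon s/(2J)$. Replacing $\hat\kappa$ by the nearest vertex at most doubles its error. Hence $R_2\ge\varepsilon/16$.

If $\mu\le\log2$, the bounds for $R_0$ and $R_1$ follow from (a). For $R_2$, take one variable and $J$ labels, with $X=0$. Give the shock that omits only label $i$ the rate $\mu\{1+t_i(J/n)^{1/2}\}/(2J)$. Even if the shocks are observed, the information for $t_i$ is at most $\mu/(2n)$. The same argument applies with $\varepsilon=\mu(J/n)^{1/2}/2$.
\end{proof}

\section{Efficiency of the likelihood ratio test}

\begin{proof}[Proof of theorem \ref{LR}]
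The score for $\lambda_A$ is
$$S_A(y)=\frac{P(y-\boldsymbol 1_A)}{P(y)}-1=E\Big(\prod_{j\in A}\frac{U_{\{j\}}}{\lambda_{\{j\}}}\ \Big|\ Y=y\Big)-1.$$
These scores have finite variances. They are linearly independent, because the polynomials $\prod_{j\in A}z_j-1$ are. Hence
\begin{equation}
\sigma^2=\sup_{f\ne0}\frac{f_{[m]}^2}{E\{(\sum_Af_AS_A)^2\}}.\label{sigma}
\end{equation}
Consider the influence function that corresponds to (\ref{incl}),
$$F(y)=\sum_{T\subseteq Z(y)}\frac{(-1)^{|T|}}{P(Y_T=0)}.$$
We have $E\{F(Y+\boldsymbol 1_A)\}=\sum_{T\cap A=\emptyset}(-1)^{|T|}=I\{A=[m]\}$, also for empty $A$. Thus $E(FS_A)=I\{A=[m]\}$, and the Cauchy--Schwarz inequality gives $\sigma^2\le E(F^2)$. Since $|F|\le2^me^{\mu m}$, this proves that $\sigma^2\le e^{Cm}$.

By inclusion and exclusion, $q_t(B)=\sum_{T\subseteq B}(-1)^{|T|}P(Y_T=0)^t$. By analytic continuation and continuity, this sum equals $G_B(1-e^{-\mu t})$ for all real $t\ge-\mu^{-1}\log2$. If $\mu\le\log2$, we may take $t=-1$, so that $F=G_Z(1-e^\mu)$. The coefficients of $G_Z$ are nonnegative with sum at most one, whence $F^2\le G_Z\{(e^\mu-1)^2\}$. Since $p+(1-p)(e^\mu-1)^2=e^\mu-1$, (\ref{thin}) yields
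$$\sigma^2\le G_{[m]}(e^\mu-1)\le e^\mu-1,$$
where the last step uses $K([m])\ge1$.

If $\mu>\log2$, take the point $t=0$ and the direction $f$ from lemma \ref{hard}. Then (\ref{sigma}) gives $\sigma^2\ge\beta^2e^{2(r-1)c_0m}$.
\end{proof}

\section{A simple estimator for rare counts}

The estimator of section 3 is not practical to compute. When $\mu$ is small, theorem \ref{rep} gives an elementary alternative that is valid in any dimension. Let $\hat q_s$ be the proportion, among $\lfloor n/s\rfloor$ disjoint blocks of $s$ observations, of blocks whose sum has no zero coordinate.

\begin{proposition}
For each $k\le n$ there are weights $a_1,\dots,a_k$ and a constant $C_k$, depending only on $k$ and $\mu$, such that for all $m$ and all $\lambda\in\Theta_m$,
$$E\Big|\sum_{s=1}^ka_s\hat q_s-\lambda_*\Big|\le\mu\prod_{s=1}^k(1-e^{-\mu s})+C_kn^{-1/2}.$$
\end{proposition}

\begin{proof}
The function $H(w)=G_{[m]}(w)/w$ is analytic in the open unit disc, continuous on its closure and bounded by one. Since $q_t([m])=\lambda_*t+O(t^2)$ as $t\to0$, we have $\lambda_*=\mu H(0)$. Put $w_s=1-e^{-\mu s}$ and $b(w)=\prod_{s\le k}(w_s-w)/(1-w_sw)$, which has modulus one on the unit circle. Then
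$$\left|\frac1{2\pi i}\oint_{|w|=1}\frac{b(0)H(w)}{w\,b(w)}\,dw\right|\le b(0)=\prod_{s=1}^kw_s.$$
By the residue theorem, the expression inside the absolute value is $H(0)$ plus a fixed real linear combination of the $H(w_s)$. Finally, $\hat q_s/w_s$ is unbiased for $H(w_s)$, with variance at most $1/(w_s^2\lfloor n/s\rfloor)$.
\end{proof}

For example, with $\mu=0.1$ and $k=5$ the bias is below $6\cdot10^{-5}$, whatever the dimension and the nuisance rates.

\section{Conclusion}

In the saturated model, the exponent in the rate for the common variate is set by the size of the counts. For $m/\log n\to\infty$ and $m=n^{o(1)}$, the nuisance parameters leave the exponent $1/2$ unchanged if $\mu\le\log2$, and reduce it to $1/\{2(e^\mu-1)\}$ otherwise. The same threshold decides whether the efficient information for $\lambda_*$ is bounded away from zero uniformly in the dimension.

Two questions remain. First, the factor $m$ in theorem \ref{rates}(b) is necessary when all groups are treated at once, but we do not know whether it is necessary for $\lambda_*$ alone. Our bounds for $R_0$ and $R_1$ therefore do not match when $m$ is a power of $n$, although (\ref{modulus}) is free of the dimension. Second, we have no procedure that attains the optimal rate in time polynomial in $m$.

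\section*{References}
De, A., O'Donnell, R., Servedio, R.A. (2020) Sharp bounds for population recovery. {\it Theory of Computing} 16(6), 1-20.
\vskip.2cm\noindent
Dombry, C., Engelke, S., Oesting, M. (2016) Exact simulation of max-stable processes. {\it Biometrika} 103, 303-317.
\vskip.2cm\noindent
Ehm, W., Staude, B., Rotter, S. (2007) Decomposition of neuronal assembly activity via empirical de-Poissonization. {\it Electronic Journal of Statistics} 1, 473-495.
\vskip.2cm\noindent
Karlis, D. (2003) An EM algorithm for multivariate Poisson distribution and related models. {\it Journal of Applied Statistics} 30, 63-77.
\vskip.2cm\noindent
Larsson, R. (2020) Discrete factor analysis using a dependent Poisson model. {\it Computational Statistics} 35, 1133-1152.
\vskip.2cm\noindent
Larsson, R. (2021) Bartlett correction of an independence test in a multivariate Poisson model. arXiv:2103.10058.
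\vskip.2cm\noindent
Marshall, A.W., Olkin, I. (1967) A multivariate exponential distribution. {\it Journal of the American Statistical Association} 62, 30-44.
\vskip.2cm\noindent
Moitra, A., Saks, M. (2013) A polynomial time algorithm for lossy population recovery. {\it Proceedings of the 54th IEEE Symposium on Foundations of Computer Science}, 110-116.
\vskip.2cm\noindent
Polyanskiy, Y., Suresh, A.T., Wu, Y. (2017) Sample complexity of population recovery. {\it Proceedings of Machine Learning Research} 65, 1589-1618.
\vskip.2cm\noindent
Self, S.G., Liang, K.Y. (1987) Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. {\it Journal of the American Statistical Association} 82, 605-610.
\vskip.2cm\noindent
Teicher, H. (1954) On the multivariate Poisson distribution. {\it Skandinavisk Aktuarietidskrift} 37, 1-9.
\vskip.2cm\noindent
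Yatracos, Y.G. (1985) Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Annals of Statistics} 13, 768-774.

\end{document}
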